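\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}_\omega}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The optimal worst-case cost of null controllability for fourth order parabolic equations with Navier boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $y_t+\Delta^2y=F(x,t,y,\nabla y,\nabla^2y,\nabla^3y)+v\one$ in a smooth bounded domain of $\R^n$, $n\ge2$, with $y=\Delta y=0$ on the boundary. The function $F$ vanishes at the zero state and is globally Lipschitz, with constant $M_j$ in the derivatives of order $j$. By means of a new global Carleman estimate, we prove null controllability from any nonempty open set $\omega$ in any time $T$, with a cost $\cK$ satisfying
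\[
\log\cK\le e^{C(1+M_3)}\Big(1+\big(T^{-1}\log(e+T^{-1})\big)^{1/3}+M_0^{1/3}+M_1^{1/2}+M_2\Big).
\]
When $\omega$ is not dense, we construct real linear equations showing that the growth of this bound in each of its five parameters, taken separately, is optimal up to constants. In particular, the small-time bound $\exp(CT^{-1/3})$ of the unperturbed equation fails for a Baire generic smooth potential $a(x,t)$, and third order coefficients can make the cost doubly exponential in their size.
\end{abstract}

\section{Introduction}
Let $\cO$ be a bounded domain of class $C^\infty$ in $\R^n$, $n\ge2$, and let $\omega$ be a nonempty open subset of $\cO$, with indicator function $\one$. For $T>0$ we write $Q=\cO\times(0,T)$, $\Sigma=\partial\cO\times(0,T)$ and $Q_\omega=\omega\times(0,T)$. We are concerned with the real controlled equation
\begin{equation}\label{eq}
\begin{cases}
y_t+\Delta^2y=F(x,t,y,\nabla y,\nabla^2y,\nabla^3y)+v\one&\text{in }Q,\\
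y=\Delta y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\cO.
\end{cases}
\end{equation}
Here $F$ is measurable in $(x,t)$ and
\begin{equation}\label{lip}
F(x,t,0)=0,\qquad |F(x,t,p)-F(x,t,q)|\le\sum_{j=0}^3M_j|p_j-q_j|,
\end{equation}
where $p_j$ stands for $\nabla^jy$. This includes all linear lower order terms $F=-\sum_{|\beta|\le3}a_\beta\partial^\beta y$ with bounded coefficients. The \emph{cost} $\cK(T,F)$ is the infimum of the constants $K$ such that every $y_0\in L^2(\cO)$ can be driven to $y(T)=0$ by a control with $\|v\|_{L^2(Q_\omega)}\le K\|y_0\|_{L^2(\cO)}$. For $F=-a(x,t)y$ we write $\cK(T,a)$.

For the one-dimensional theory we refer to \cite{cg,cm}. In higher dimensions there are two groups of results. The first relies on spectral inequalities or on analyticity; see \cite{yu,lrr,zr,emz}. For $F=0$, the method of Lebeau and Robbiano \cite{lr} bounds the cost by $\exp(CT^{-1/3})$ for small $T$; see \cite{mi}. Escauriaza, Montaner and Zhang \cite[Remark 2]{emz} obtained the same bound for analytic time-dependent coefficients, in analytic domains with clamped boundary conditions. The second group relies on parabolic Carleman estimates and allows bounded coefficients. It starts with Guerrero and Kassab \cite{gk}, whose weight contains the factor $(t(T-t))^{-1/2}$ and leads to the larger bound $\exp(CT^{-1/2})$. Kassab \cite{ka} treated clamped semilinear equations, and L\"u and Wang \cite{lw} stochastic ones. You and Li \cite{yl}, whose paper is our starting point, extended the estimate of \cite{gk} to solutions defined by transposition and applied it to lower order terms involving up to two derivatives of the state.

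These results leave three questions. Is the correct small-time exponent $1/3$ or $1/2$ when the coefficients are not analytic? Can the nonlinearity contain all third order derivatives? How does the cost really depend on the coefficients? We answer them as follows. Put
\[
\ell(T)=\Big(\frac1T\log\Big(e+\frac1T\Big)\Big)^{1/3}.
\]
Under \eqref{lip}, Theorem \ref{upper} gives null controllability in any time, with
\begin{equation}\label{main}
\log\cK(T,F)\le e^{C(1+M_3)}\big(1+\ell(T)+M_0^{1/3}+M_1^{1/2}+M_2\big).
\end{equation}
Suppose now that $\omega$ is not dense in $\cO$. Then the logarithm in $\ell(T)$ cannot be removed. By Theorem \ref{time}, for all small $T$,
\begin{equation}\label{two}
c\,\ell(T)\le\sup_{\|a\|_{L^\infty(Q)}\le1}\log\cK(T,a)\le C\,\ell(T).
\end{equation}
The lower bound is attained by real potentials which are arbitrarily small in $C^\infty$, and it holds along a sequence $T\to0$ for a Baire generic smooth potential. This contrasts with the heat equation, for which the bound $\exp(C/T)$ survives every bounded potential \cite{fi}. Finally, Theorem \ref{coef} shows that each of the rates $M_0^{1/3}$, $M_1^{1/2}$, $M_2$ and $e^{cM_3}$ is attained by a scalar linear equation with real time-independent coefficients.

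The logarithm has a simple origin. We prove a Carleman estimate with weight $e^{s\varphi(x)-\Phi(t)}$ whenever $|\Phi'|\le s^4$ and $|\Phi''|\le s^6+s^3|\Phi'|$. Starting from a critical point, such a function $\Phi$ needs a time of order $s^{-3}\log s$ to rise by $s$. When the second inequality is reversed with a large constant, we can place localized approximate solutions under a weight of the same kind. A random superposition of them, corrected along its nodal set, is an exact solution for a real potential.

Several ingredients have earlier sources. The gain of a second large parameter in front of the third order derivatives appears in the elliptic estimates of Le Rousseau and Robbiano \cite{lrr}. The duality step follows \cite{iy,yl}, a contraction in Carleman weighted spaces is used in \cite{hlp}, and the iteration in time is of the type introduced in \cite{lr}. Gluing approximate solutions by means of a complex potential is classical in non-uniqueness theory \cite{al}. Section 6 uses the frequency switching of Pli\'s \cite{pl} and Meshkov \cite{me}, which Duyckaerts, Zhang and Zuazua \cite{dzz} brought into control theory for second order systems. A fourth order example of Meshkov type, for a different operator, is given in \cite{hwz}.

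Section 2 fixes the weights and the notion of solution. Section 3 contains the Carleman estimate, and Section 4 the proof of \eqref{main}. The lower bounds are proved in Sections 5 and 6.

\section{Preliminaries}
Let $A=-\Delta$ with domain $D(A)=H^2(\cO)\cap H_0^1(\cO)$, and put $P=\partial_t+A^2$, $P^*=-\partial_t+A^2$. We write $\|\cdot\|$ for the norm of $L^2(\cO)$ or of $L^2(\cO\times\R)$, according to the variables of the function. A subscript $\omega$ or $\omega_0$ restricts $x$ to that set. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $\cO$ and $\omega$.

\begin{lemma}[\cite{fi}]
Let $\omega_0$ be a nonempty open set with $\overline{\omega_0}\subset\omega$. There is $\eta\in C^4(\overline\cO)$ which is positive in $\cO$, vanishes on $\partial\cO$, and has no critical point in $\overline\cO\setminus\omega_0$.
\end{lemma}

We fix $\omega_0$ and $\eta$, with $\max\eta=1$. For $s\ge\lambda\ge1$ we set
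\[
\varphi=e^{\lambda\eta},\qquad\theta=s\lambda\varphi .
\]
Then $\theta\ge s\lambda\ge\lambda^2$, and for fixed real numbers $k,l$,
\begin{equation}\label{wt}
|\partial^\alpha(\theta^ke^{ls\varphi})|\le C\theta^{k+|\alpha|}e^{ls\varphi},\qquad|\alpha|\le3 .
\end{equation}
It is essential that the constants below are independent of both $s$ and $\lambda$. We abbreviate the nonlinear term of \eqref{eq} by $F[y]$.

\begin{definition}
A solution of \eqref{eq} is a function $y\in C([0,T];L^2(\cO))\cap L^1(0,T;H^3(\cO))$ such that
\[
y(t)=e^{-tA^2}y_0+\int_0^te^{-(t-t')A^2}(F[y]+v\one)(t')\,dt' .
\]
\end{definition}

\begin{lemma}\label{wp}
Assume \eqref{lip}. For $y_0\in L^2(\cO)$ and $v\in L^2(Q_\omega)$, problem \eqref{eq} has a unique solution. If $\Lambda>0$ and $M_j\le\Lambda^{4-j}$ for all $j$, then two solutions with the same control satisfy
\[
t^{j/4}\|\nabla^j(y-\tilde y)(t)\|\le Ce^{C\Lambda^4t}\|y_0-\tilde y_0\|,\qquad0\le j\le3 .
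\]
\end{lemma}
\begin{proof}
Elliptic regularity and the spectral theorem give $\|\nabla^je^{-tA^2}f\|\le Ct^{-j/4}\|f\|$. These singularities are integrable, so the Duhamel map is a contraction of $L^1(0,T;H^3)$ with weight $e^{-Nt}$, for large $N$. The function $m(t)=\sum_j\Lambda^{-j}\|\nabla^j(y-\tilde y)(\Lambda^{-4}t)\|$ satisfies $m\le Ck\|y_0-\tilde y_0\|+Ck*m$, where $k(t)=1+t^{-3/4}$. The singular Gronwall inequality \cite[Section 7.1]{he} gives $m(t)\le Ct^{-3/4}e^{Ct}\|y_0-\tilde y_0\|$. Inserting this once more in the Duhamel formula proves the estimate.
\end{proof}

Our lower bounds use the following form of duality. Let $F=-\sum a_\beta\partial^\beta y$ have smooth coefficients, those with $\beta\ne0$ vanishing near $\partial\cO$. Let $z$ be a real solution of
\begin{equation}\label{adj}
-z_t+\Delta^2z+\sum_\beta(-1)^{|\beta|}\partial^\beta(a_\beta z)=0\ \text{ in }Q,\qquad z=\Delta z=0\ \text{ on }\Sigma .
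\end{equation}
If $v$ drives $y_0$ to zero, then $\int_\cO y_0z(0)+\int_{Q_\omega}vz=0$. Taking $y_0=z(0)$, we obtain
\begin{equation}\label{dual}
\|z(0)\|\le\cK(T,F)\,\|z\|_{L^2(Q_\omega)} .
\end{equation}

\section{Global Carleman estimates with a general weight in time}
Throughout this section $s\ge\lambda\ge\lambda_0$, where $\lambda_0=\lambda_0(\cO,\omega)$ is sufficiently large. We begin with the usual second order estimate, in a form which is uniform in a spectral parameter.

\begin{lemma}\label{ell}
Let $k\in\{0,3/2\}$, and let $\zeta\in\mathbb C$ satisfy $\re\zeta\le|\im\zeta|+s^2$. For complex-valued $u\in D(A)$,
\[
\lambda^{1/2}\|\theta^{k+3/2}e^{s\varphi}u\|\le C\|\theta^ke^{s\varphi}(A-\zeta)u\|+C\lambda^{1/2}\|\theta^{k+3/2}e^{s\varphi}u\|_{\omega_0}.
\]
\end{lemma}
\begin{proof}
Write $e^\phi=\theta^ke^{s\varphi}$, $w=e^\phi u$ and $f=e^\phi(A-\zeta)u$. Then
\[
\nabla\phi=(\theta+k\lambda)\nabla\eta,\qquad\nabla^2\phi=\lambda\theta\,\nabla\eta\otimes\nabla\eta+O(\theta),\qquad|\Delta\phi|+|\nabla\Delta\phi|\le C\theta^2 .
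\]
We have $f=S_1w+S_2w$, where
\[
S_1=-\Delta-|\nabla\phi|^2-\re\zeta,\qquad S_2=2\nabla\phi\cdot\nabla+\Delta\phi-i\im\zeta .
\]
Integration by parts gives an identity in which $\zeta$ does not appear:
\begin{align*}
\re(S_1w,S_2w)={}&2\int\nabla^2\phi(\nabla w,\nabla\bar w)+2\int\nabla^2\phi(\nabla\phi,\nabla\phi)|w|^2\\
&+\re\int\bar w\,\nabla\Delta\phi\cdot\nabla w-\int_{\partial\cO}\partial_\nu\phi\,|\partial_\nu w|^2 .
\end{align*}
Put $I_0=\int\theta^3|w|^2$ and $I_1=\int\theta|\nabla w|^2$. Since $\partial_\nu\phi\le0$, we get
\begin{equation}\label{e1}
\lambda\int\theta^3|\nabla\eta|^4|w|^2\le C(\|f\|^2+I_0+I_1).
\end{equation}
Multiplying $f=S_1w+S_2w$ by $\theta\bar w$ and integrating, we also find
\[
\Big|I_1-\zeta\int\theta|w|^2\Big|\le r:=C\big(\|f\|^2+I_0+\sqrt{I_0I_1}\big).
\]
The imaginary part gives $|\im\zeta|\int\theta|w|^2\le r$. The real part and the assumption on $\zeta$ then give $I_1\le2r+I_0$, so $I_1\le C(\|f\|^2+I_0)$. We insert this in \eqref{e1}, use $|\nabla\eta|\ge c$ outside $\omega_0$, and absorb $CI_0$ by taking $\lambda_0$ large.
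\end{proof}

The gain of $|\sigma|^{1/2}$ in the next estimate is what allows a rapidly varying weight in time.

\begin{proposition}\label{stat}
If $\sigma\in\mathbb C$, $|\re\sigma|\le s^4$ and $u\in D(A^2)$, then
\begin{equation}\label{st}
\lambda\|\theta^3e^{s\varphi}u\|+\lambda^2s^{3/2}|\sigma|^{1/2}\|e^{s\varphi}u\|\le C\big(\|e^{s\varphi}(A^2-\sigma)u\|+\|\theta^4e^{s\varphi}u\|_\omega\big).
\end{equation}
\end{proposition}
\begin{proof}
Let $f=(A^2-\sigma)u$, and denote by $E$ the bracket on the right of \eqref{st}. Take $\chi\in C_c^\infty(\omega;[0,1])$ equal to $1$ on $\omega_0$, and put
\[
X_0=\|\theta^{7/2}e^{s\varphi}u\|_\omega,\quad X_1=\|\chi\theta^{5/2}e^{s\varphi}\nabla u\|,\quad X_2=\|\chi^2\theta^{3/2}e^{s\varphi}\Delta u\| .
\]
Integration by parts and \eqref{wt} give $X_1^2\le CX_0(X_1+X_2)$, hence $X_1\le\varepsilon X_2+C_\varepsilon X_0$. Testing the equation against $\chi^4\theta^3e^{2s\varphi}\bar u$ gives
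\[
\big|X_2^2-\sigma\|\chi^2\theta^{3/2}e^{s\varphi}u\|^2\big|\le CX_2(X_0+X_1)+X_0\|\theta^{-1/2}e^{s\varphi}f\| .
\]
Since $|\re\sigma|\le\theta^4$, the real part yields $X_2\le C(X_0+\|\theta^{-1/2}e^{s\varphi}f\|)\le C\lambda^{-1/2}E$. Returning to the last display, we conclude that
\begin{equation}\label{loc}
\|\theta^{3/2}e^{s\varphi}Au\|_{\omega_0}+|\sigma|^{1/2}\|\theta^{3/2}e^{s\varphi}u\|_{\omega_0}\le C\lambda^{-1/2}E .
\end{equation}

Let $\zeta^2=\sigma$. Both $\zeta$ and $-\zeta$ are allowed in Lemma \ref{ell}, because $(\re\zeta)^2=(\im\zeta)^2+\re\sigma$. The functions $u_\pm=(A\pm\zeta)u$ belong to $D(A)$ and satisfy $(A\mp\zeta)u_\pm=f$. By Lemma \ref{ell} with $k=0$ and by \eqref{loc}, $\lambda^{1/2}\|\theta^{3/2}e^{s\varphi}u_\pm\|\le CE$. Taking the sum and the difference of $u_+$ and $u_-$, we get
\[
\lambda^{1/2}\|\theta^{3/2}e^{s\varphi}Au\|+\lambda^{1/2}|\sigma|^{1/2}\|\theta^{3/2}e^{s\varphi}u\|\le CE .
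\]
This bounds the second term of \eqref{st}. The first is bounded by Lemma \ref{ell} with $k=3/2$ and $\zeta=0$.
\end{proof}

Let $\Phi:\R\to\R$ have a Lipschitz derivative, and assume that
\begin{equation}\label{Phi}
|\Phi'|\le s^4,\qquad|\Phi''|\le\gamma^2\ \text{ a.e.},\qquad\text{where }\gamma=(s^6+s^3|\Phi'|)^{1/2}.
\end{equation}
We put $\rho(x,t)=e^{\Phi(t)-s\varphi(x)}$.

\begin{theorem}\label{carl}
Under \eqref{Phi}, every $z\in C^1_c(\R;D(A^2))$ satisfies
\[
\lambda\|\theta^3\rho^{-1}z\|+\lambda^2\|\gamma\rho^{-1}z\|\le C\big(\|\rho^{-1}P^*z\|+\|\theta^4\rho^{-1}z\|_\omega\big).
\]
\end{theorem}
\begin{proof}
Suppose first that $\Phi$ is affine with slope $\mu$. We take the Fourier transform of $e^{-\mu t}z$ in time and apply Proposition \ref{stat} with $\sigma=\mu+i\tau$. Since $|\sigma|\ge|\mu|$ and $\lambda\theta^3\ge\lambda^2s^3$, the result follows from Plancherel's theorem.

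In general, choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)^2=1$, and put
\[
\chi_k(t)=\chi\Big(\int_0^t\gamma-k\Big),\qquad I_k=\Big\{t:\Big|\int_0^t\gamma-k\Big|\le1\Big\}.
\]
Then $\sum_k|\chi_k'|^2\le C\gamma^2$ and $|I_k|\le2s^{-3}$. Since $|(\gamma^2)'|\le s^3\gamma^2$, the function $\gamma$ varies by at most a factor $e$ on $I_k$. Hence $|I_k|\max_{I_k}\gamma\le2e$. By \eqref{Phi}, $\Phi$ differs on $I_k$ by at most an absolute constant from its tangent at a point of $I_k$. We apply the affine case to $\chi_kz$ with this tangent, and sum the squares over $k$. This gives the stated inequality with the additional term $C\|\gamma\rho^{-1}z\|$ on the right, which is absorbed for large $\lambda_0$.
\end{proof}

We shall use Theorem \ref{carl} in dual form. Let $X$ be the Banach space of real functions on $\cO\times\R$ with finite norm
\[
\|w\|_X=\sum_{j=0}^3\|\theta^{-j}\rho\nabla^jw\| .
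\]

\begin{proposition}\label{inv}
Assume \eqref{Phi}. There is a linear map $f\mapsto(w,v)$, defined for real $f$ with $\rho f\in L^2(\cO\times\R)$, such that $e^\Phi w\in H^1(\R;L^2(\cO))\cap L^2(\R;D(A^2))$, $Pw=f+v\one$, and
\[
\|w\|_X+\|\theta^{-4}\rho v\|_\omega\le C\lambda^{-1}\|\theta^{-3}\rho f\| .
\]
\end{proposition}
\begin{proof}
Put $E=\lambda^{-1}\|\theta^{-3}\rho f\|$. By Theorem \ref{carl}, the functional
\[
(\rho^{-1}P^*z,\ \theta^4\rho^{-1}z|_{\omega\times\R})\longmapsto\iint fz
\]
is well defined and has norm at most $CE$. Denote by $(\rho w,-\theta^{-4}\rho v)$ its Riesz representative in the closure of its domain. Then $(w,v)$ is linear in $f$, $\|\rho w\|+\|\theta^{-4}\rho v\|_\omega\le CE$, and $Pw=f+v\one$ in the sense of transposition.

The function $u=e^\Phi w$ is in $L^2$, and so is $g:=Pu=e^\Phi(f+v\one)+\Phi'u$. The Fourier transform in $t$ and the eigenfunction expansion in $x$ show that $u\in H^1(\R;L^2)\cap L^2(\R;D(A^2))$. Write $N_j(\cdot)=\|\theta^{-j}e^{-s\varphi}\,\cdot\,\|$ and
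\[
(n_0,\dots,n_4)=\big(N_0(u),N_1(\nabla u),N_2(\Delta u),N_3(\nabla\Delta u),N_4(\Delta^2u)\big).
\]
Since $\lambda\le\theta$ and $|\Phi'|\le\theta^4$, we have $n_0+N_4(g)\le CE$.

The following integrations by parts are justified by density and have no boundary terms, because $u=\Delta u=0$ on $\partial\cO$. First, \eqref{wt} gives $n_j^2\le Cn_{j-1}(n_j+n_{j+1})$ for $j=1,2,3$, and therefore
\[
n_1+n_2+n_3\le\varepsilon n_4+C_\varepsilon n_0 .
\]
Next, $m=\theta^{-8}e^{-2s\varphi}$ does not depend on time, so
\[
\Big|\iint mu_t\Delta^2u\Big|=\Big|\iint u_t\,(2\nabla m\cdot\nabla\Delta u+\Delta m\,\Delta u)\Big|\le CN_4(u_t)(n_2+n_3).
\]
Expanding $N_4(g)^2$, we obtain $n_4\le N_4(g)+C(n_2+n_3)$. Thus $n_j\le CE$ for all $j$. Finally, we apply the elliptic estimate $\|U\|_{H^j}\le C\|\Delta U\|_{H^{j-2}}$ to $U=\theta^{-j}e^{-s\varphi}u$, first for $j=2$ and then for $j=3$. With \eqref{wt}, it gives $N_j(\nabla^ju)\le CE$.
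\end{proof}

\section{Null controllability and the upper bound for its cost}
In this section we assume \eqref{lip} and set
\[
\lambda=\lambda_1(1+M_3),\qquad b=e^\lambda=\max\varphi,\qquad\tau(s)=s^{-3}\big(\log(1+s)+4b\big),
\]
where $\lambda_1=\lambda_1(\cO,\omega)\ge\lambda_0$ is sufficiently large.

\begin{proposition}\label{step}
Let $s\ge b^2(1+M_0^{1/3}+M_1^{1/2}+M_2)$. On any subinterval of $[0,T]$ of length $2\tau(s)$, any state $y_0\in L^2(\cO)$ can be driven to a state of norm at most $e^{-bs}\|y_0\|$ by a control of norm at most $e^{2bs}\|y_0\|$.
\end{proposition}
\begin{proof}
We translate the interval to $[-\tau,\tau]$, with $\tau=\tau(s)$. Let $\Phi$ be the even function with $\Phi(0)=0$ and
\[
\Phi'(t)=\min\{s^3(e^{s^3t}-1),\,s^4\},\qquad t\ge0 .
\]
It satisfies \eqref{Phi}. Moreover $\Phi\ge0$, $\Phi(\pm\tau)\ge4bs$, and $\Phi\le1$ on $[0,s^{-3}]$. Lemma \ref{wp} applies with $\Lambda^4=s^3$, and $e^{Cs^3\tau}\le e^{C'\sqrt s}$ because $b\le\sqrt s$. Note that $s$ is large when $\lambda_1$ is large.

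Let $\bar y$ be the uncontrolled solution with $\bar y(-\tau)=y_0$. Let $\chi(t)$ equal $1$ for $t\le0$, equal $0$ for $t\ge s^{-3}$, and be affine in between. For $w\in X$, define
\[
H(w)=F[\chi\bar y+w]-\chi F[\bar y]-\chi'\bar y\quad\text{for }|t|<\tau,
\]
and $H(w)=0$ for $|t|\ge\tau$. The function $H(0)$ is supported in $0\le t\le s^{-3}$, where $\rho\le e^{1-s}$. By Lemma \ref{wp},
\[
\|\rho H(0)\|\le Cs^Ce^{C\sqrt s-s}\|y_0\|\le\|y_0\| .
\]
Since $M_j\le\theta^{3-j}$ for $j\le2$, we also have
\[
\|\theta^{-3}\rho(H(w)-H(\tilde w))\|\le(1+M_3)\|w-\tilde w\|_X .
\]
The composition of $H$ with the map of Proposition \ref{inv} therefore has Lipschitz constant at most $C/\lambda_1\le1/2$ on $X$. Its fixed point satisfies
\[
Pw=H(w)+v\one,\qquad\|w\|_X+\|\theta^{-4}\rho v\|_\omega\le\|y_0\| .
\]
As $\varphi\le b$ and $\theta\le s^2$, the functions $e^\Phi v$, $u=e^\Phi w$ and $Pu$ have $L^2$ norms at most $Cs^8e^{bs}\|y_0\|$. The energy inequality $\sup_t\|u(t)\|^2\le2\|u\|\|Pu\|$ now gives
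\[
\|v\|_\omega\le e^{2bs}\|y_0\|,\qquad\|w(\pm\tau)\|\le e^{-2bs}\|y_0\| .
\]
On $[-\tau,\tau]$, the function $\chi\bar y+w$ is a solution with control $v$, going from $y_0+w(-\tau)$ to $w(\tau)$. By Lemma \ref{wp}, the solution $y$ with the same control and initial state $y_0$ satisfies
\[
\|y(\tau)\|\le(1+Ce^{C\sqrt s})e^{-2bs}\|y_0\|\le e^{-bs}\|y_0\| .\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
There is $C=C(\cO,\omega)$ such that, for every $T>0$ and every $F$ satisfying \eqref{lip}, problem \eqref{eq} is null controllable in $L^2(\cO)$ and
\[
\log\cK(T,F)\le e^{C(1+M_3)}\big(1+\ell(T)+M_0^{1/3}+M_1^{1/2}+M_2\big).
\]
\end{theorem}
\begin{proof}
Let $m$ be the last bracket, and put $s_k=(4/3)^kb^2m$ for $k\ge0$. The function $m^{-3}(1+\log m)$ is decreasing for $m\ge1$, and $m\ge1+\ell(T)$. Hence
\[
T':=\sum_k2\tau(s_k)\le Cb^{-5}m^{-3}(1+\log m)\le Cb^{-5}T\le T
\]
for large $\lambda_1$. We apply Proposition \ref{step} on consecutive intervals of lengths $2\tau(s_k)$. Since $\sum_{i<k}s_i=3(s_k-s_0)$, the state at the start of the $k$-th interval has norm at most $e^{-3b(s_k-s_0)}\|y_0\|$. The control on that interval has norm at most $e^{3bs_0-bs_k}\|y_0\|$. The total control thus has norm at most $e^{3bs_0}\|y_0\|$, and $y(T')=0$ by continuity. We set $v=0$ after time $T'$, and observe that $3bs_0=3e^{3\lambda}m$.
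\end{proof}

\begin{remark}
If $\bar y$ is an uncontrolled solution, then $F[\bar y+\cdot]-F[\bar y]$ satisfies \eqref{lip} with the same constants. Thus \eqref{eq} is globally exactly controllable to trajectories, with the same bound for the cost.
\end{remark}

\section{Optimality with respect to the control time}
From now on, $\omega$ is not dense in $\cO$. A translation and a dilation $(x,t)\mapsto(Rx,R^4t)$ multiply $T$, $M_j$ and $\cK$ by fixed constants. In the proofs we may therefore assume that
\[
B_{e^9}\subset\cO\setminus\overline\omega,\qquad\text{where }B_r=\{|x|<r\}.
\]
Let $a_*(x,t)$ be a real polynomial, and put $L=-\partial_t+\Delta^2+a_*$. The first lemma turns a real approximate solution into an exact one without dividing by it.

\begin{lemma}\label{nodal}
Let $u$ be real and smooth, with $(u,\nabla u)\ne0$ on the support of $Lu$. Define
\[
\psi=-\frac{Lu}{24(u^4+|\nabla u|^4)},
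\]
extended by zero, and assume $|u^3\psi|\le1/2$. Then $z=u(1+u^3\psi)$ satisfies $Lz+az=0$ with the smooth real potential $a=-\mathcal R/(1+u^3\psi)$, where
\[
\mathcal R=(a_*-24)u^3\psi-u^3\psi_t-4u^2u_t\psi+\sum_{|\alpha_1|+\dots+|\alpha_4|=4}c_\alpha\,\partial_x^{\alpha_1}u\,\partial_x^{\alpha_2}u\,\partial_x^{\alpha_3}u\,\partial_x^{\alpha_4}\psi
\]
and the $c_\alpha$ are universal constants.
\end{lemma}
\begin{proof}
In the Leibniz expansion of $\Delta^2(u^4\psi)$, the terms in which all four factors $u$ are differentiated add up to $24|\nabla u|^4\psi$. Every other term contains a factor $u$. Since $Lu+24|\nabla u|^4\psi=-24u^4\psi$, we get $Lz=u\mathcal R$.
\end{proof}

For a large parameter $s$, set
\begin{equation}\label{par}
\kappa=10^4s^3,\qquad T=\frac{\log s}{8\kappa},\qquad\Theta(t)=s^{1/4}e^{\kappa t},\qquad\Psi(x,t)=\Theta(t)-s|x|^2 .
\end{equation}
Thus $s^{1/4}\le\Theta\le s^{1/2}$ on $[0,2T]$. We use the normalized jet
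\[
Ju=\big(e^{-\Psi}u,\ s^{-1/2}\nabla(e^{-\Psi}u)\big)\in\R^{n+1}.
\]
In the next two results, $\partial^\alpha$ is a derivative in $(x,t)$. The constants and the lower threshold for $s$ may depend on $a_*$ and on the order of approximation $N$.

\begin{lemma}\label{packet}
Let $N\in\mathbb N$ and let $s$ be large. For each $p=(x_p,t_p)\in\overline{B_2}\times[0,2T]$ there are real smooth functions $u_{p,0},\dots,u_{p,n}$ on $\R^n\times[0,2T]$, supported in $B_3\times[0,2T]$, such that the vectors $Ju_{p,l}(p)$ form the canonical basis of $\R^{n+1}$ and, uniformly in $p$,
\begin{equation}\label{pk}
|\partial^\alpha u_{p,l}|+s^N|\partial^\alpha Lu_{p,l}|\le C_\alpha s^{4|\alpha|}e^\Psi\qquad\text{for all }\alpha .
\end{equation}
\end{lemma}
\begin{proof}
Put $h=\Theta(t_p)^{-1/2}\in[s^{-1/4},s^{-1/8}]$. Since $n\ge2$, we can choose $\xi\in\R^n$ with
\[
\xi\cdot x_p=0,\qquad|\xi|^2=4s^2|x_p|^2+\sqrt\kappa/h .
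\]
The vector $\zeta=-2sx_p+i\xi$ satisfies $\zeta\cdot\zeta=-\sqrt\kappa/h$, and $|\zeta|\le6s$ for large $s$. Define
\[
e_p=\exp\big(\Psi(p)+\zeta\cdot(x-x_p)+\kappa h^{-2}(t-t_p)\big),
\]
and introduce the variables $y=\sqrt s\,(x-x_p)$ and $\sigma=\kappa(t-t_p)/h$. For $|h\sigma|\le1$,
\begin{equation}\label{ep}
|e_p|e^{-\Psi}=\exp\big(|y|^2-h^{-2}(e^{h\sigma}-1-h\sigma)\big)\le e^{|y|^2-\sigma^2/3}.
\end{equation}
Let $V=\zeta/(25s)$, so that $|V|\le1/4$, and let $D=\frac12V\cdot\nabla_y+s\kappa^{-1/2}\Delta_y$. Then $\Delta(e_pg)=\sqrt\kappa\,e_p(D-h^{-1})g$. Consequently,
\[
L(e_pg)=-\frac\kappa h\,e_p\,(\partial_\sigma+V\cdot\nabla_y-hR)g,\qquad R=D^2-\frac{2s}{h\sqrt\kappa}\Delta_y+\frac{a_*}\kappa .
\]
The coefficients of $R$ are polynomials in $(y,\sigma)$ whose degrees and coefficients are bounded uniformly in $s$ and $p$.

Put $Y=y-\sigma V$ and $G=e^{-4Y\cdot Y}$. On functions $\Pi(Y,\sigma)G$, with $\Pi$ a polynomial, the operator $\partial_\sigma+V\cdot\nabla_y$ acts as the derivative of $\Pi$ in $\sigma$ at fixed $Y$. Also $R(\Pi G)=(\tilde R\Pi)G$, where $\tilde R$ maps polynomials to polynomials. Start from $\Pi_0=1$ if $l=0$ and from $\Pi_0=Y_l$ if $l\ge1$. Define
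\[
\Pi_{k+1}(Y,\sigma)=\int_0^\sigma(\tilde R\Pi_k)(Y,\sigma')\,d\sigma',\qquad g=G\sum_{k=0}^mh^k\Pi_k .
\]
Then $L(e_pg)=\kappa h^me_pG\,\tilde R\Pi_m$. We fix $m=8N+24$, so that $\kappa h^m\le Cs^{-N}$. Since $\re(Y\cdot Y)\ge|y|^2/2-|V|^2\sigma^2$, inequality \eqref{ep} gives
\begin{equation}\label{gauss}
|e_pG|\le e^\Psi e^{-|y|^2-\sigma^2/12}\qquad\text{for }|h\sigma|\le1 .
\end{equation}
Let $u_{p,l}=\chi(hy,h\sigma)\re(e_pg)$, where $\chi$ is a cutoff supported in the unit ball of $\R^{n+1}$ and equal to $1$ near the origin. On its support, $|x-x_p|\le s^{-1/4}$. Each derivative in $(x,t)$ costs at most a factor $Cs^4$ and a polynomial in $(y,\sigma)$, and the polynomials are absorbed by \eqref{gauss}. Terms containing a derivative of $\chi$ gain the factor $e^{-c/h^2}$. This proves \eqref{pk}. Finally, for $t=t_p$ and $x$ near $x_p$,
\[
e^{-\Psi}u_{p,l}=\Pi_0(y)\,e^{-3|y|^2}\cos(\xi\cdot(x-x_p)),
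\]
which gives the jets at $p$.
\end{proof}

\begin{proposition}\label{exact}
Let $k\in\mathbb N$. For all large $s$ there are real $a,z\in C^\infty(\overline\cO\times[0,2T])$ such that $Lz+az=0$, $z=\Delta z=0$ on $\partial\cO$, and
\[
\|a\|_{C^k}\le s^{-4k-1},\qquad\|z(0)\|>e^{s/2}\|z\|_{L^2(Q_\omega)} .
\]
\end{proposition}
\begin{proof}
Solve $Lz_*=0$ backward from a time $t_*\le1$, with the boundary conditions and with a fixed final datum in $C_c^\infty(\cO)$ equal to $2$ on $B_5$. All compatibility conditions hold, so $z_*$ is smooth, with bounds independent of $t_*$. We fix $t_*>0$ so small that $z_*\ge1$ on $\overline{B_4}\times[0,t_*]$, and assume $2T\le t_*$.

Put $W=e^\Psi+e^{-s}$. Considering separately $|x|\le2$ and $|x|\ge2$, we see that for large $s$,
\begin{equation}\label{W}
|\nabla\log W|\le4s,\qquad|\partial_t\log W|\le s^4\qquad\text{on }\R^n\times[0,2T].
\end{equation}
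For a function $u$, write $\mu(u)=(|u|+|\nabla u|)/W$. The integer $N$ is chosen at the end.

\emph{Step 1: an approximate solution which is nondegenerate on many time slices.}
Take equally spaced times $0=t_0<\dots<t_I=2T$ with spacing between $s^{-4}/2$ and $s^{-4}$. Then $I+1\le s^2$. In each slice $\overline{B_2}\times\{t_i\}$ choose an $s^{-9}$-net with at most $Cs^{9n}$ points. Let $u_1,\dots,u_{\mathcal N}$, where $\mathcal N\le Cs^{9n+2}$, be all the functions of Lemma \ref{packet} attached to these points. Set
\[
u=e^{-s}z_*+\mathcal N^{-1}\sum_\nu c_\nu u_\nu,
\]
with independent $c_\nu$ uniformly distributed in $[-1,1]$. For every choice of the $c_\nu$,
\begin{equation}\label{ub}
|\partial^\alpha u|+s^N|\partial^\alpha Lu|\le C_\alpha s^{4|\alpha|}W,\qquad|u-e^{-s}z_*|\le C_0e^\Psi,
\end{equation}
where we may take $C_0\ge1$. In particular, $\mu(u)$ is $Cs^8$-Lipschitz on $\overline{B_4}\times[0,2T]$.

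Let $q\in\overline{B_4}\times[0,2T]$. If $2C_0e^{\Psi(q)}\le e^{-s}$, then $\mu(u)(q)\ge1/3$. This covers all points with $|x|\ge2$. Otherwise $W(q)\le Ce^{\Psi(q)}$, so $|Ju(q)|\le C\sqrt s\,\mu(u)(q)$. Suppose in this second case that $q$ lies on a slice, and let $p$ be a nearest point of the net in that slice. By \eqref{pk}, the matrix with columns $Ju_{p,l}(q)$ is within $C/s$ of the identity. Conditioning on all coefficients except these $n+1$, we obtain
\[
\mathbb P\{\mu(u)(q)\le\varepsilon\}\le C(\mathcal N\sqrt s\,\varepsilon)^{n+1}.
\]
For $\varepsilon<1/3$, this bound therefore holds at every point of the slices $\overline{B_4}\times\{t_i\}$.

These slices have an $\varepsilon s^{-9}$-net with at most $Cs^2(s^9/\varepsilon)^n$ points. The sum of the probabilities over this finer net is at most $Cs^{d-1}\varepsilon$, where $d\ge1$ depends only on $n$. For $\varepsilon=s^{-d}$ and large $s$, the sum is less than $1$. Using the Lipschitz bound, we can thus fix the $c_\nu$ so that $\mu(u)\ge s^{-d}/2$ on the closed set
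\[
Z=\big\{(x,t)\in\overline{B_4}\times[0,2T]:\ |x|\ge2\ \text{ or }\ \min_i|t-t_i|\le s^{-d-9}\big\}.
\]

\emph{Step 2: moving the error into $Z$.}
The function $Lu$ is supported in $B_3\times[0,2T]$. On $\R^n\times[t_i,t_{i+1}]$, solve
\[
Lw_i=-Lu,\qquad w_i(t_{i+1})=0,
\]
after cutting off $a_*$ smoothly outside $B_5$. The kernel of $e^{-t\Delta^2}$ on $\R^n$ is $t^{-n/4}K(t^{-1/4}x)$, where $\hat K=e^{-|\xi|^4}$. A shift of contour shows that $e^{4|x|}K\in L^1$. By \eqref{W}, the operators $e^{-t\Delta^2}$, $0\le t\le s^{-4}$, are therefore uniformly bounded for the norm $\sup|f|/W(\cdot,t_i)$. Also $W(x,\cdot)$ varies by at most a factor $e$ on $[t_i,t_{i+1}]$. We estimate the space derivatives of $w_i$ by Duhamel's formula, Gronwall's inequality and \eqref{ub}, and then the time derivatives by the equation. This gives
\[
|\partial^\alpha w_i|\le C_\alpha s^{16|\alpha|-N}W .
\]
Take $\chi\in C_c^\infty(B_4)$ equal to $1$ on $B_3$. Take $\chi_i\in C_c^\infty(t_i,t_{i+1})$ equal to $1$ at distance at least $s^{-d-9}$ from the endpoints, with $|\chi_i^{(l)}|\le C_ls^{(d+9)l}$. Put
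\[
\tilde u=u+\chi(x)\sum_i\chi_i(t)w_i .
\]
Then $L\tilde u$ is supported in $Z$, and $\tilde u=e^{-s}z_*$ outside $B_4$. If $N>d+16$ and $s$ is large, we still have $\mu(\tilde u)\ge s^{-d}/4$ on $Z$.

\emph{Step 3: the potential.}
Say that $f\in\mathcal T^r$ if $|\partial^\alpha f|\le C_\alpha s^{e_\alpha}W^r$ for every $\alpha$, with exponents $e_\alpha$ that depend only on $n$ and $\alpha$, and not on $N$. We have shown that $\tilde u$ and $s^NL\tilde u$ belong to $\mathcal T^1$. Define $\psi$ and $\mathcal R$ from $\tilde u$ as in Lemma \ref{nodal}. On the support of $L\tilde u$, the denominator of $\psi$ is at least $cs^{-4d}W^4$. Hence
\[
s^N\psi\in\mathcal T^{-3},\qquad s^N\tilde u^3\psi\in\mathcal T^0,\qquad s^N\mathcal R\in\mathcal T^0 .
\]
We choose $N$ large in terms of $n$ and $k$, and then $s$ large. Lemma \ref{nodal} gives $z$ and $a$ with $Lz+az=0$, $\|a\|_{C^k}\le s^{-4k-1}$ and $|z|\ge|\tilde u|/2$.

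Outside $B_4$ we have $z=e^{-s}z_*$. Thus the boundary conditions hold, and $\|z\|_{L^2(Q_\omega)}\le Ce^{-s}$. On the other hand, $(0,0)\in Z$. The function $f=\tilde u(\cdot,0)/W(0,0)$ satisfies $|f(0)|+|\nabla f(0)|\ge s^{-d}/4$ and $\|f\|_{C^2(B_1)}\le Cs^8$. Taylor's formula gives $\|f\|_{L^2(B_1)}\ge s^{-C}$. Since $W(0,0)\ge1$, we obtain $\|z(0)\|\ge s^{-C}/2$, and the result follows.
\end{proof}

\begin{theorem}\label{time}
Let $n\ge2$, assume that $\omega$ is not dense in $\cO$, and let $\mathcal X$ be the Fr\'echet space $C^\infty(\overline\cO\times[0,1];\R)$. There is $c=c(\cO,\omega)>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $\mathcal U\subset\mathcal X$ be nonempty and open. For every sufficiently small $T$ there is $a\in\mathcal U$ with $\log\cK(T,a)\ge c\,\ell(T)$. In particular, \eqref{two} holds.
\item[(ii)] For all $a$ in a dense $G_\delta$ subset of $\mathcal X$,
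\[
c\le\limsup_{T\to0}\frac{\log\cK(T,a)}{\ell(T)}<\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\mathcal U$ contains a polynomial $a_*$ and a $C^k$ neighborhood of it in $\mathcal X$, for some $k$. Every small $T$ has the form \eqref{par}, with $s\ge2c\,\ell(T)$ and $c$ independent of $a_*$ and $k$. Take $a$ from Proposition \ref{exact}, and a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$. Since $T^{-1}\le s^3$ for large $s$, the potential $a_*+\chi(t/T)a$ belongs to $\mathcal U$ for small $T$. For this potential, \eqref{adj} has a solution with
\begin{equation}\label{bad}
\|z(0)\|>e^{c\ell(T)}\|z\|_{L^2(Q_\omega)} .
\end{equation}
Together with \eqref{dual} and Theorem \ref{upper}, this proves (i).

Let $\mathcal G_m$ be the set of potentials in $\mathcal X$ for which \eqref{bad} holds for some $T<1/m$ and some solution with $z(T)\in L^2(\cO)$. We have just shown that it is dense. It is open, because for fixed $z(T)$ the solution in $C([0,T];L^2(\cO))$ depends continuously on the potential. By Baire's theorem, \eqref{dual} and Theorem \ref{upper}, the set $\bigcap_m\mathcal G_m$ has the property in (ii).
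\end{proof}

\section{Optimality with respect to the coefficients}
We now construct stationary solutions of \eqref{adj} which concentrate near a circle. Write $x=(r\cos\vartheta,r\sin\vartheta,x')$ with $x'\in\R^{n-2}$, and define $\varrho\ge0$ by
\[
\cosh\varrho=\frac{1+|x|^2}{2r},
\]
with $\varrho=\infty$ when $r=0$. Thus $\varrho$ is the distance from $(r,x')$ to $(1,0)$ in the hyperbolic half-space $\mathbb H^{n-1}$. The set $\{\varrho\le8\}$ is compact in $B_{e^9}\cap\{r>0\}$. For $0<\varrho<\infty$, the vectors $\nabla\varrho$ and $\nabla\vartheta$ are orthogonal and have length $1/r$. We put
\[
\phi=i\vartheta-\varrho,\qquad\mathcal A=r(r\sinh\varrho)^{1-n/2},
\]
so that $\nabla\phi\cdot\nabla\phi=0$.

\begin{lemma}\label{modes}
For large integers $k$ there are real functions $q_k^\pm(\varrho)=e^{\pm\varrho}+O(1/k)$ in $C^\infty([1,8])$ such that $\mathcal Aq_k^\pm e^{k\phi}$ are biharmonic in $\{1<\varrho<8\}$.
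\end{lemma}
\begin{proof}
In cylindrical coordinates one has, for $f=f(r,x')$,
\[
\Delta(r^{1-n/2}fe^{ik\vartheta})=r^{-1-n/2}e^{ik\vartheta}\Big(\Delta_{\mathbb H^{n-1}}+\frac{(n-2)^2}4-k^2\Big)f .
\]
On functions of $\varrho$, $\Delta_{\mathbb H^{n-1}}=\partial_\varrho^2+(n-2)\coth\varrho\,\partial_\varrho$. It follows that $h_k=(r\sinh\varrho)^{1-n/2}e^{k\phi}g_k(\varrho)$ is harmonic if
\[
g_k''-2kg_k'=Vg_k,\qquad V=\frac{(n-2)(n-4)}{4\sinh^2\varrho}.
\]
For large $k$, the integral equation
\[
g_k(\varrho)=1+\int_0^\infty\frac{1-e^{-2kt}}{2k}(Vg_k)(\varrho+t)\,dt
\]
gives, by contraction, a bounded solution on $[1,\infty)$. Differentiating the equation shows that $g_k-1$ and all its derivatives are $O(1/k)$. The product of a linear function and a harmonic function is biharmonic, and $(x_1\pm ix_2)h_{k\mp1}=\mathcal Ae^{\pm\varrho}g_{k\mp1}e^{k\phi}$.
\end{proof}

\begin{theorem}\label{coef}
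Let $n\ge2$ and assume that $\omega$ is not dense in $\cO$. There are $c,C>0$ such that the following holds for every $j\in\{0,1,2,3\}$ and $M\ge C$. There are real time-independent coefficients $a_\beta\in C^\infty(\overline\cO)$, $|\beta|\le j$, such that $F=-\sum a_\beta\partial^\beta y$ satisfies \eqref{lip} with $M_j=M$ and $M_l\le C$ for $l\ne j$, and for all $0<T\le1$,
\[
\log\cK(T,F)\ge\begin{cases}cM^{1/(3-j)}&\text{if }j\le2,\\ e^{cM}&\text{if }j=3.\end{cases}
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the frequencies.}
Let $m_0$ be a large fixed integer, and let $N$ be a much larger integer. For $m\ge m_0$ put
\begin{align*}
k_m&=\min\{m^3,N^2m\},&I&=\lfloor N^2/2\rfloor&&\text{if }j\le2,\\
k_m&=\min\{m^3,Nm^2\},&I&=\lfloor e^N\rfloor&&\text{if }j=3,
\end{align*}
and let $\delta_m=k_{m+1}-k_m$. For $m_0\le m\le I$,
\begin{equation}\label{fr}
m\le\delta_m\le Ck_m^{2/3},\qquad\frac14\le\frac{\delta_{m+1}}{\delta_m}\le4,\qquad\sum_{m=m_0}^{I-1}\frac1{\delta_m}\le1 .
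\end{equation}
Moreover,
\begin{equation}\label{size}
\begin{aligned}
k_m^{2-j}\delta_m^2&\le CN^{4(3-j)},&\quad k_I&\ge N^4/3&\quad&\text{if }j\le2,\\
k_m^{-1}\delta_m^2&\le CN,&k_I&\ge e^N&&\text{if }j=3 .
\end{aligned}
\end{equation}
Define $\varrho_{m_0}=2$, $\varrho_{m+1}=\varrho_m+1/\delta_m$, $c_{m_0}=1$ and $c_{m+1}=c_me^{\delta_m\varrho_m}$. Then $\varrho_I\le3$, and
\[
\varepsilon:=c_Ie^{-5k_I}\le e^{-2k_I}.
\]
For $m_0\le m<I$, put $y_m=20\delta_m(\varrho-\varrho_m)$, and call $\{|y_m|\le3\}$ the $m$-th layer. By \eqref{fr}, consecutive layers are separated by a gap of at least $1/(4\delta_m)$ in $\varrho$. By construction,
\begin{equation}\label{ratio}
\frac{c_{m+1}e^{k_{m+1}\phi}}{c_me^{k_m\phi}}=e^{i\delta_m\vartheta-y_m/20}.
\end{equation}

\emph{Step 2: switching from one frequency to the next.}
Let $p_m^{\rm out}$ be the linear combination of $q_{k_m}^\pm$ with value $1$ and derivative $0$ at $\varrho_m$. Let $p_{m+1}^{\rm in}$ be the combination of $q_{k_{m+1}}^\pm$ with value $1$ and derivative $2\delta_m$ there. By Lemma \ref{modes}, the coefficients of these combinations are $O(\delta_m)$, and so are all their $\varrho$-derivatives. Hence, as functions of $y_m\in[-3,3]$,
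\[
p_m^{\rm out}=1+O(1/\delta_m),\qquad p_{m+1}^{\rm in}=1+y_m/10+O(1/\delta_m)\qquad\text{in }C^\infty .
\]
The function $(1+y/10)e^{-y/20}$ is strictly increasing on $[-3,3]$. So, for large $m_0$,
\begin{equation}\label{dom}
e^{-y_m/20}\,\frac{p_{m+1}^{\rm in}}{p_m^{\rm out}}\quad\text{is}\quad
\begin{cases}\le1-c&\text{for }-3\le y_m\le-1/2,\\ \ge1+c&\text{for }1/2\le y_m\le3.\end{cases}
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. On the $m$-th layer set
\[
p_m=\chi(y_m)p_m^{\rm out},\qquad p_{m+1}=\chi(-y_m)p_{m+1}^{\rm in}.
\]
For $m_0<m<I$, we join the two pieces of $p_m$ across the gap, with $c\le p_m\le C$ and $|p_m^{(l)}|\le C_l\delta_m^l$ there, and extend $p_m$ by zero elsewhere. We join $p_I$ in the same way to $q_{k_I}^-$, keep it equal to $q^-_{k_I}$ on $[\varrho_I,6]$, cut it off in $(6,7)$, and extend it by zero. The first mode $\mathcal Ap_{m_0}e^{k_{m_0}\phi}$ has the form $r^{2-n/2}f(\varrho)e^{ik_{m_0}\vartheta}$. We extend it outward by zero, and inward with $f$ positive, smooth, independent of $N$, and constant near $\varrho=0$.

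Fix $z_0\in C^\infty(\overline\cO;\R)$ which vanishes for $\varrho\le3$, equals $1$ for $4\le\varrho\le7$, is positive in $\cO\cap\{\varrho\ge7\}$, and equals the first Dirichlet eigenfunction near $\partial\cO$. Put
\[
U=\mathcal A\sum_{m=m_0}^Ic_mp_me^{k_m\phi}+\varepsilon z_0,\qquad u=\re U .
\]
Then $u=\Delta u=0$ on $\partial\cO$. Also $\Delta^2U=0$ on each set $\{|y_m|\le1\}$, on $\{-3\le y_{m_0}\le-2\}$, and on $\{4\le\varrho\le6\}$.

In the inner region $\{y_{m_0}\le-2\}$, the quotient $\Delta^2U/U$ is smooth, real and independent of $N$, and we take $a_0=-\Delta^2U/U$. In the outer region $\{\varrho\ge6\}$, the last mode and its derivatives up to order four are $O(\varepsilon k_I^4e^{-k_I})$. There we take $a_0=-\Delta^2u/u$, which is smooth up to $\partial\cO$ and bounded independently of $N$.

The rest of the support of $\Delta^2U$ is compactly contained in the disjoint shells
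\[
\Omega_m=\{y_{m-1}>1/2,\ y_m<-1/2\},\qquad m_0\le m\le I .
\]
Here the first condition is replaced by $y_{m_0}>-5/2$ when $m=m_0$, and the second by $\varrho<9/2$ when $m=I$.

\emph{Step 3: the coefficients in a shell.}
Fix $m$, and write $k=k_m$, $\delta=\delta_m$. Say that $f\in S(\nu)$ if $|\partial^\alpha f|\le C_\alpha\nu\delta^{|\alpha|}$ on $\Omega_m$, with constants independent of $m$, $m_0$ and $N$. By \eqref{ratio} and \eqref{dom}, the $m$-th mode dominates in $\Omega_m$, and
\[
U=c_me^{k\phi}\mathcal B,\qquad\mathcal B,\ 1/\mathcal B\in S(1).
\]
For $m=I$ we also use that $|\varepsilon c_I^{-1}e^{-k\phi}|\le e^{-k/2}$ on $\Omega_I$. Since $\nabla\phi\cdot\nabla\phi=0$, the operator
\[
e^{-k\phi}\Delta e^{k\phi}=2k\nabla\phi\cdot\nabla+k\Delta\phi+\Delta
\]
maps $S(\nu)$ to $S(\nu k\delta)$. Therefore $\Delta^2U=EU$, where $E\in S(k^2\delta^2)$ has compact support in $\Omega_m$. Furthermore,
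\begin{equation}\label{ind}
\frac{\nabla U}{kU}-\nabla\phi\in S(\delta/k).
\end{equation}
For large $m_0$, the real and imaginary parts of $\nabla U/(kU)$ are thus uniformly linearly independent.

Suppose that $j=0$. By \eqref{ind}, $|\nabla u|\ge ck|U|$, while $|\partial^\alpha u|\le C_\alpha k^{|\alpha|}|U|$. We apply Lemma \ref{nodal} in $\Omega_m$ with $a_*=0$. Here $|\partial^\alpha\psi|\le C_\alpha k^{|\alpha|-2}\delta^2|U|^{-3}$, so $|u^3\psi|\le C\delta^2/k^2\le1/2$. We obtain a real solution $z$ of $\Delta^2z+a_0z=0$ with $|a_0|\le Ck^2\delta^2$. Both $a_0$ and $z-u$ have compact support in $\Omega_m$.

Suppose now that $j\ge1$. We take $z=u$, and look for real coefficients such that $U$ itself solves the equation in \eqref{adj}. For $a\in S(\nu)$ and $|\beta|=j$,
\[
U^{-1}\partial^\beta(aU)-k^j(\nabla\phi)^\beta a\in S(\nu k^{j-1}\delta).
\]
The real fields $X_1=-r^2\nabla\varrho$ and $X_2=r^2\nabla\vartheta$ satisfy $X_1\cdot\nabla\phi=1$ and $X_2\cdot\nabla\phi=i$. Given an error $E\in S(\nu)$, define real coefficients $a_\beta\in S(\nu k^{-j})$ by
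\[
\sum_{|\beta|=j}a_\beta\xi^\beta=-(-k)^{-j}(X_1\cdot\xi)^{j-1}\big((\re E)X_1+(\im E)X_2\big)\cdot\xi .
\]
Then $EU+(-1)^j\sum\partial^\beta(a_\beta U)=E'U$, where $E'\in S(\nu\delta/k)$ has no larger support than $E$. We perform this step ten times and add the coefficients. Their sum is $O(k^{2-j}\delta^2)$. By \eqref{fr}, $k^2\delta^2(\delta/k)^{10}\le C$, so the final error $E''$ belongs to $S(1)$.

By \eqref{ind}, there is a real vector field $B\in S(1/k)$, a combination of $X_1$ and $X_2$ with the support of $E''$, such that $B\cdot\nabla U=E''U$. The identity
\[
E''U-\operatorname{div}(BU)+(\operatorname{div}B)U=0
\]
removes the remaining error by bounded real coefficients of orders one and zero.

\emph{Step 4: conclusion.}
We have constructed a real stationary solution $z$ of \eqref{adj}. The coefficients of order $j$ are at most $C\max_mk_m^{2-j}\delta_m^2$, those of lower order are bounded, and those of positive order vanish near $\partial\cO$. In the inner region $z$ is nonzero and independent of $N$, so $\|z\|\ge c$. On $\omega$ we have $z=\varepsilon z_0$. By \eqref{dual},
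\[
\cK(T,F)\ge cT^{-1/2}e^{2k_I}.
\]
In view of \eqref{size}, it remains to take $N$ to be the integer part of a small multiple of $M^{1/(4(3-j))}$ if $j\le2$, and of a small multiple of $M$ if $j=3$.
\end{proof}

\begin{remark}
Both constructions use $n\ge2$, and the potentials of Theorem \ref{time} depend on time. The lower bounds treat the five parameters of \eqref{main} one at a time; we do not claim that the bound is optimal when several of them are large together. The upper bound uses the Navier boundary conditions through the factorization in Proposition \ref{stat}, and our proof does not cover clamped conditions.
\end{remark}

\end{document}
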